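\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tp}{\mathbf{t}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\Waste}{\mathrm{Waste}}

\title{Verification versus Approximation for\\ Obviously Strategyproof Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An obviously strategyproof (OSP) mechanism can locate $k$ facilities optimally if it may verify all its $n$ agents and fine the liars. We determine how well it can do with fewer verifications and no transfers other than fines. For $n\ge(4k)^{10}$ and every budget of $V\ge k-1$ verified agents, the best approximation of the social cost that randomized OSP mechanisms can guarantee over finite metric spaces is $\Theta\big(1+u\log k/\log(4/u)\big)$, where $u=1-V/n$. Thus $k-1$ verifications give ratio $O(\log k)$, and verifying $99\%$ of the agents gains only a constant factor. The lower bound holds on the line and for arbitrary fines. We also show that $(1-\delta)(k-2)$ verifications force ratio $\Omega(\delta^3 n)$ for $k\ge3$ and large $n$. Finally, with bounded fines and sublinear verification, a logarithmic loss remains even for mechanisms that are OSP only in expectation.
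\end{abstract}

\section{Introduction}
How many people must a designer check before it becomes obvious to everyone that lying does not pay? The question arises because dominant strategies can be hard to recognize. \citet{Li} calls a mechanism \emph{obviously strategyproof} (OSP) if, wherever a deviation first departs from truthful play, the worst result of staying truthful is no worse than the best result of deviating. The requirement is severe. Even the median rule for one facility on a line fails it \citep{BG}, and deterministic OSP mechanisms approximate facility location poorly unless the designer has some further control over the agents \citep{FV17}.

\citet{FV18} propose probabilistic verification, in the spirit of \citep{CESY}, as such a control. They show that every social choice function on a bounded domain becomes OSP if the fines are huge or linearly many agents are verified. They also prove that, when only some agents are verifiable, the public project problem needs $n-o(n)$ of them to be. They suggest that facility location meets the same obstacle, and ask for settings in which few verifications suffice. Behind this lies their stated aim of obtaining good \emph{approximations} from OSP mechanisms with little or no money. Their bounds do not say what approximation ratio a given number of verifications can buy.

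For ordinary truthfulness more is known. \citet{FTZ} consider the Proportional mechanism of \citep{LSWZ} for $k$ facilities, and show that it is truthful if the $k$ agents who receive a facility are verified. This mechanism is the $k$-median version of $k$-means++ seeding, and its ratio is $\Theta(\log k)$ \citep{AV,Wei}. Lower bounds for such seeding \citep{AV,BJA} concern one sampling rule, and leave room for better mechanisms. The verification lower bound of \citep{FTZ}, for utilitarian voting with a constant ratio, is logarithmic in the number of outcomes and does not grow with $n$.

\paragraph{Our contribution.}
We determine the trade-off between verification and approximation for OSP $k$-facility location in large populations. Let $V\ge k-1$ be the number of agents who may be verified, and let $u=1-V/n$ be the unverified fraction. For $n\ge(4k)^{10}$, the optimal ratio of randomized OSP mechanisms over finite metric spaces is
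\[
\Theta\left(1+\frac{u\,\ln k}{\ln(4/u)}\right)
\]
(Theorem~\ref{thm:main}). So the ratio stays at $\Theta(\log k)$ all the way from $V=k-1$ to $V=0.99n$. It is bounded independently of $k$ exactly when all but an $O(\log\log k/\log k)$ fraction of the agents can be verified. The left end of the range is nearly sharp: for $k\ge3$, fixed $\delta>0$ and $V\le(1-\delta)(k-2)$, the ratio grows at least linearly in $n$ (Theorem~\ref{thm:threshold}). Facility location is therefore a setting of the kind requested in \citep{FV18} if a logarithmic loss is acceptable, whereas any ratio $o(\log k)$ needs almost everyone to be verified.

The mechanism with $k-1$ verifications is a simple OSP implementation of the Proportional mechanism. Our main work is the lower bound, which covers all OSP mechanisms and holds on the line. To find small groups of agents, a mechanism must ask nearly everyone about nearly every location. If it does not verify those who say ``no'', it must usually promise a facility to those who say ``yes''. Isolated agents then use up facilities that the groups needed. Irrevocable choice of centers is an assumption in no-substitution clustering \citep{BM}; here it is forced by incentives. The same bound holds in a uniform metric, where the optimum is strategyproof without any verification, so the loss is due to obviousness alone.

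To match the bound for small $u$ we adapt the greedy algorithm of \citet{MP}, in a form close to that of \citep{DS}. The new difficulty is that an unverified agent can be discovered only by giving her a facility.

Finally, we consider the weaker notion of OSP \emph{in expectation}, introduced in \citep{FV18}. In a uniform metric of diameter one, for $n\ge(4k)^{10}$, fines at most $F$ and $V$ expected verifications force ratio $\Omega(\min\{\log k,\log(n/FV)\})$ (Theorem~\ref{thm:exp}). Hence the product $FV=O(n)$ achieved in \citep{FV18} has the optimal order even if one only wants a ratio bounded independently of $k$.

\section{Preliminaries}
There are $n$ agents and a finite metric space $(X,d)$. The private \emph{type} of agent $i$ is her location $t_i\in X$. An outcome is a nonempty set $C$ of at most $k$ facilities, where $k\ge2$. It costs agent $i$ the distance $d(t_i,C)$ to the nearest facility. The \emph{social cost} at the profile $\tp=(t_1,\dots,t_n)$ is $\sum_i d(t_i,C)$, and $\OPT$ is its minimum. Our mechanisms choose $C\subseteq X$. In the lower bounds with $X\subset\mathbb R$, facilities may be placed anywhere on the line.

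A \emph{mechanism} $\M$ is a finite extensive game form with perfect recall and chance moves, together with a prescribed pure strategy $S_i(x)$ for each agent $i$ and type $x$. We write $\omega$ for a realization of the chance moves, always of positive probability. The \emph{run} on $\tp$ is the path determined by $\omega$ and the strategies $S_i(t_i)$, and $\M_\omega(\tp)$ is its outcome. The \emph{ratio} of $\M$ is the least $\rho\ge1$ such that the expected social cost is at most $\rho\cdot\OPT$ on every profile.

\paragraph{Verification.}
As in \citep{FV18}, verification takes place after the outcome is chosen. Each terminal history specifies a set of \emph{verified} agents. A verified agent who has lied may be charged a nonnegative fine, which can depend on the history and on her true type. There are no other transfers. The \emph{loss} of an agent is her cost plus her fine. A mechanism \emph{verifies at most $V$ agents in expectation} if this holds for the run on every profile.

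Our mechanisms only test whether a declared location is true, and fine a liar the diameter $\Delta$ of $X$. If the test detects a lie with probability $\pi$, the fine $\Delta/\pi$ has the same effect, because \citep{FV18} measures fines by their expectation over the device. Our verified agents thus correspond to the verifiable agents of their \emph{partial} model. Their \emph{full} model is treated in Section~\ref{sec:full}.

\paragraph{Obvious strategyproofness.}
An information set $I$ of agent $i$ is a \emph{point of departure} of two strategies if they choose different actions at $I$ and some pair $(S_{-i},\omega)$ leads to $I$ under both. Such a pair is a \emph{witness}. The mechanism is \emph{OSP} if the following holds for every agent $i$, type $x$, strategy $S_i'$ and point of departure $I$ of $S_i(x)$ and $S'_i$. The largest loss of type $x$ under $S_i(x)$, over all witnesses, is at most her smallest loss under $S_i'$, over all witnesses.

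The mechanism is \emph{OSP in expectation} if the same comparison holds after losses are averaged over $\omega$, conditionally on reaching $I$. The largest and smallest values are then taken over those $S_{-i}$ that reach $I$ with positive probability. Every OSP mechanism is OSP in expectation.

We say that types $x$ and $y$ \emph{part for $i$} at a history $v$ where $i$ moves if both $S_i(x)$ and $S_i(y)$ agree with all her earlier actions, and they differ at $v$. This happens at most once on any path. By perfect recall it depends only on the information set of $v$. The next lemma is our only use of OSP in Theorems~\ref{thm:threshold} and~\ref{thm:main}(b).

\begin{lemma}\label{lem:promise}
Let $\M$ be OSP and fix $\omega$. Suppose that $i$ is not verified in the run on $\tp$, and that this run contains a history $v$ at which $t_i$ and $y$ part for $i$. Then every profile $\tp'$ with $t'_i=y$ whose run contains $v$ satisfies
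$d(y,\M_\omega(\tp'))\le d(y,\M_\omega(\tp))$.
\end{lemma}
\begin{proof}
The information set of $v$ is a point of departure of $S_i(y)$ and $S_i(t_i)$, and each of the two runs supplies a witness. Under the witness from $\tp$, an agent of type $y$ who plays $S_i(t_i)$ is not verified, and loses exactly $d(y,\M_\omega(\tp))$. Under the witness from $\tp'$, she loses at least $d(y,\M_\omega(\tp'))$ by playing $S_i(y)$.
\end{proof}

\section{Verifying few agents}
In this section we show that $k-1$ verifications give a ratio independent of $n$, and that this number is nearly the smallest that does.

\begin{proposition}\label{prop:few}
In every finite metric space there is an OSP mechanism with ratio at most $4(\ln k+2)$ that never verifies more than $k-1$ agents.
\end{proposition}

\begin{theorem}\label{thm:threshold}
Let $k\ge3$, $0<\delta\le1$ and $n\ge 6k/\delta$, and let $X=\{0,1\}\cup\{n,2n,\dots,n^2\}\subset\mathbb R$. Every OSP mechanism that verifies at most $(1-\delta)(k-2)$ agents in expectation has ratio at least $\delta^3n/65$, whatever its fines.
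\end{theorem}

\paragraph{Polls and offers.}
Our mechanisms have perfect information and use three kinds of moves.
\begin{itemize}[nosep]
\item In a \emph{poll}, the agent names a point, and she will be verified.
\item In an \emph{offer} of a point $x$, the agent declines or \emph{claims} $x$. If she claims it, the outcome will contain $x$, she will be verified, and she does not move again.
\item A \emph{dictator} names a point, which the outcome will contain. She is not verified and does not move again.
\end{itemize}
The prescribed strategy is to name one's own location, and to claim $x$ exactly when one is at $x$.

\begin{lemma}\label{lem:offers}
With fine $\Delta$, every mechanism made of these moves is OSP.
\end{lemma}
\begin{proof}
Consider a point of departure. If the prescribed action is to claim or to dictate, it gives loss $0$ in every continuation. Otherwise every other action declares a false location that will be verified. The deviation then loses at least $\Delta$, while a truthful agent never loses more than $\Delta$.
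\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
A uniformly random dictator places the first facility. Each of the next $k-1$ rounds starts from the current set $C$ and draws independent exponential variables $\xi_i$ of rate one. Consider the pairs $(i,x)$ such that $x\notin C$ and $i$ has not yet placed a facility. In increasing order of $\xi_i/d(x,C)$, offer $x$ to $i$, until someone claims. If nobody claims, stop. Only the order of the pairs matters, so the game is finite. It is OSP by Lemma~\ref{lem:offers}, and it verifies at most $k-1$ agents.

Under truthful play the claimant minimizes $\xi_i/d(t_i,C)$, which is exponential with rate $d(t_i,C)$. She is therefore chosen with probability proportional to $d(t_i,C)$. In any metric space, choosing one center uniformly and $k-1$ more in this way has expected cost at most $4(\ln k+2)\OPT$; see \citep[Theorem~5.1]{AV} and \citep[Theorem~1, with $\ell=\beta=1$]{Wei}.
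\end{proof}

\paragraph{Can we verify fewer agents?}
We now show that almost every agent who obtains a distant facility must be verified.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Call $n,2n,\dots,n^2$ the \emph{far} points, and assume that the ratio $\rho$ is finite. Let $\tp^0$ be a uniformly random profile with one agent at $1$, $k-3$ agents at distinct far points, and the others at $0$. A pair is \emph{free} if it consists of an agent at $0$ and an unoccupied far point. Draw free pairs $(i,x)$, $(j,y)$ and $(j',y')$ uniformly and independently. Obtain $\tp$ from $\tp^0$ by moving $i$ to $x$. If $i,j,j'$ are distinct and $y\ne y'$, obtain $\tp'$ from $\tp^0$ by moving $i$ to $1$, $j$ to $y$ and $j'$ to $y'$. The profile $\tp'$ is undefined with probability at most $4/(n-k)\le5/n$.

Both $\tp^0$ and $\tp$ have $\OPT=0$, so their outcomes always contain $1$. The profile $\tp'$ has $\OPT\le2$. Consider the open intervals of radius $1/2$ around $0$ and of radius $n/2$ around its $k-1$ occupied far points. They are disjoint and avoid $1$. An outcome containing $1$ therefore misses one of them, and costs at least $(n-k-1)/2\ge n/3$. Hence
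\begin{equation}\label{eq:rare}
\Pr\big(\tp'\text{ is defined and }1\in\M_\omega(\tp')\big)\le 6\rho/n .
\end{equation}

Let $G$ be the event that $i$ is verified neither on $\tp^0$ nor on $\tp$, with the same $\omega$, and let $\alpha=\Pr(G)$. Given $\tp^0$, agent $i$ is uniform among more than $n-k$ agents. Given $\tp$, she is uniform among the $k-2$ agents at far points. Thus $\alpha\ge1-k/(n-k)-(1-\delta)\ge4\delta/5$.

For an agent $a$ at $0$, let $\tau(a,z)$ be the step of the run on $\tp^0$ at which $0$ and $z$ part for $a$, or $\infty$ if there is none. We claim that $1\in\M_\omega(\tp')$ whenever $G$ holds, $\tp'$ is defined, and both $\tau(j,y)$ and $\tau(j',y')$ are at least $\tau(i,x)$. Indeed, the runs on $\tp^0$, $\tp$ and $\tp'$ then agree before step $\theta=\min\{\tau(i,1),\tau(i,x)\}$. If $\theta=\infty$, they have the same outcome. Otherwise all three contain the history $v$ reached at step $\theta$. If $\theta=\tau(i,1)$, then $0$ and $1$ part for $i$ at $v$, and we apply Lemma~\ref{lem:promise} to $\tp^0$ and $\tp'$. If not, then $x$ and $1$ part for $i$ at $v$, and we apply it to $\tp$ and $\tp'$. This proves the claim.

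Let $R$ be the fraction of free pairs on which $\tau$ is at least $\tau(i,x)$. Since $(i,x)$ is uniform, $\Pr(R\le z)\le z$ for $z\in[0,1]$, and so $E[\mathbf 1_G R^2]\ge\int_0^\alpha z^2\,dz=\alpha^3/3$. The claim and \eqref{eq:rare} give $\alpha^3/3\le(6\rho+5)/n\le11\rho/n$. Therefore $\rho\ge\alpha^3n/33\ge\delta^3n/65$.
\end{proof}

\section{Partial probabilistic verification}\label{sec:partial}
We now ask what is gained by verifying more than $k-1$ agents. Let
\[
\Psi(u)=1+\frac{u\ln k}{\ln(4/u)}\quad\text{for }0<u\le1,\qquad \Psi(0)=1 .
\]

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $n\ge(4k)^{10}$. Let $V$ be an integer with $k-1\le V\le n$, and put $u=1-V/n$.
\begin{enumerate}[label=(\alph*)]
\item In every finite metric space there is an OSP mechanism with ratio $O(\Psi(u))$ that uses fine $\Delta$ and never verifies more than $V$ agents.
\item Let $X=\{0,1,\dots,2k\}$, either on the line or with the uniform metric. Every OSP mechanism that verifies at most $V$ agents in expectation has ratio $\Omega(\Psi(u))$, whatever its fines.
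\end{enumerate}
The implied constants are absolute.
\end{theorem}

We prove (b) first. Every ratio is at least $1$, so in the lower bounds we assume that $k$ exceeds a large absolute constant.

\paragraph{A random instance.}
Put $m=2k$ and call $1,\dots,m$ the \emph{sites}. Fix an integer $h$ with $2\le h\le\ln k$, and let
\[
p=\frac{k-k^{0.6}}{m},\qquad \lambda=k^{-0.3}.
\]
Independently of the other sites, each site $x$ is \emph{heavy} with probability $p$, \emph{light} with probability $\lambda$, and \emph{empty} otherwise. Accordingly it draws a uniformly random set $T_x$ of $h$, $1$ or $0$ agents. The type $t_i$ is the least $x$ with $i\in T_x$, and is $0$ if there is none. Note that $p\ge1/4$, that a site is empty with probability at least $1/3$, and that at most $mh$ agents have nonzero type. A \emph{collision} occurs if two of the sets $T_x$ intersect. Its probability is at most $(mh)^2/n\le k^{-7}$.

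A site is \emph{served} if some facility is at distance less than $1/2$ from it. Let $\Miss$ count the heavy sites that are not served, and let $\Waste$ count the served sites that are not heavy. Expectations are over both the instance and $\omega$.

\begin{lemma}\label{lem:count}
For every mechanism with ratio $\rho$, both $E[\Miss]$ and $E[\Waste]$ are at most
$\big(18\rho/h+2k^{-0.1}\big)\lambda k$. In particular, both are $O(k^{0.7})$ if $\rho\le h$.
\end{lemma}
\begin{proof}
If fewer than $k$ sites are heavy, open facilities at all of them and at $0$. Only agents at light sites then have positive cost. The distance from a given site to the nearest smaller point that is heavy or equal to $0$ has expectation at most $1/p\le4$, and is independent of the state of that site. So this case contributes at most $4\lambda m=8\lambda k$ to $E[\OPT]$. By Hoeffding's inequality the other case has probability at most $\exp(-k^{0.2})$, and $\OPT\le m^2h$ always holds. Hence $E[\OPT]\le9\lambda k$.

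Without a collision the social cost is at least $\frac h2\Miss$, so $E[\Miss]\le18\rho\lambda k/h+1$. A facility serves at most one site. Hence the number of heavy sites, minus $\Miss$, plus $\Waste$, is at most $k$. Taking expectations gives $E[\Waste]\le E[\Miss]+k^{0.6}$.
\end{proof}

\paragraph{The lower bound.}
Fix a mechanism as in Theorem~\ref{thm:main}(b), with ratio $\rho$. If $u<1/\ln k$, then $\Psi(u)\le2$ and there is nothing to prove. So let $u\ge1/\ln k$, and set
\[
h=\left\lfloor\frac{0.1\ln k}{\ln(4/u)}\right\rfloor,\qquad J=\lfloor(1-u/2)n\rfloor,\qquad q=\frac{k^{-0.1}}4 .
\]
For large $k$ we have $2\le h\le\ln k$. It suffices to prove $\rho=\Omega(uh)$, and we may assume $\rho\le h$.

We simulate the run while exposing the instance gradually. First draw $\omega$. A \emph{probe} $(i,x)$ asks whether $i\in T_x$, and \emph{hits} if so. Each agent is treated as having type $0$ until one of her probes $(i,x)$ hits, and as having type $x$ from then on. Suppose that an agent $i$ without a hit moves at a history $v$. We probe $(i,x)$ for each site $x$ such that $0$ and $x$ part for $i$ at $v$, one at a time, stopping at the first hit. We then follow the action of the type she is treated as having.

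No pair is probed twice. Without a collision the simulation follows the true run, since an agent of type $x$ acts like type $0$ until the two types part, and at that moment her probe hits. Let $W$ be the number of verified agents. We evaluate $\Miss$, $\Waste$ and $W$ at the terminal history of the simulation. This changes their expectations by at most $1$, $1$ and $nk^{-7}$, respectively.

A probe $(i,x)$ made at $v$ is \emph{binding} if, for this $\omega$, site $x$ is served on every profile with $t_i=x$ whose run contains $v$. Whether a probe is binding is known before it is answered. A site is \emph{fresh} as long as it has had fewer than $J$ probes and no hit. It becomes \emph{late} if its first $J$ probes all fail.

Each probe concerns a single site. Given the past of the simulation, the sites are therefore still independent, each conditioned on its own answers. Suppose that $x$ has had at most $J$ probes, all failing, and that $(i,x)$ has not been probed. Bayes' rule, with the denominator bounded by $1$, gives
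\begin{equation}\label{eq:post}
\begin{aligned}
\Pr(x\text{ is empty}\mid\text{past})&\ge 1/3,\\
\Pr(x\text{ is heavy}\mid\text{past})&\ge p\left(\frac{n-J-h}{n}\right)^h\ge\frac14\left(\frac u4\right)^h\ge q,\\
\Pr(T_x=\{i\}\mid\text{past})&\ge\lambda/n .
\end{aligned}
\end{equation}

The mechanism cannot give up early on many sites.

\begin{lemma}\label{lem:fresh}
The number $\Phi$ of sites that are fresh at the end satisfies $E[\Phi]=O(k^{0.8})$.
\end{lemma}
\begin{proof}
Condition on the whole simulation, which determines the outcome. By \eqref{eq:post}, a fresh site that is served counts towards $\Waste$ with probability at least $1/3\ge q$. A fresh site that is not served counts towards $\Miss$ with probability at least $q$. Hence $qE[\Phi]\le E[\Miss+\Waste]=O(k^{0.7})$.
\end{proof}

For a late site $x$, let $N_x$ be the number of non-binding probes among its first $J$ probes. We show that $N_x$ can rarely be much larger than $W$. Let $w^*$ be the least integer multiple of $un/8$ that exceeds $W+mh$. For a real number $w$, let $L_w$ be the number of late sites with $N_x\ge w$.

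\begin{lemma}\label{lem:late}
$E[L_{w^*}]=O(k^{0.8})$.
\end{lemma}
\begin{proof}
Let $H_w$ be the number of heavy sites among those counted by $L_w$, and first fix $w$. For this proof only, also reveal whether a site is heavy at the moment it becomes late. This does not change the simulation, and the sites remain conditionally independent. Just before the revelation, $N_x$ is known and $x$ is heavy with some conditional probability $\pi_x\ge q$. The sum of $\mathbf 1[x\text{ is heavy}]-\pi_x$ over the sites counted by $L_w$ is the final value of a martingale with at most $m$ nonzero increments, each in $[-1,1]$. Its second moment is at most $m$. Writing $z^+=\max\{z,0\}$, we obtain
\[
E\big[(qL_w-H_w)^+\big]\le\sqrt m .
\]
Since $0<w^*\le2n$, the variable $w^*$ takes at most $16/u\le16\ln k$ values. Summing over them gives
\[
qE[L_{w^*}]\le E[H_{w^*}]+16\sqrt m\ln k .
\]

Suppose that there is no collision, and let $x$ be late with $N_x\ge w^*>W+mh$. Then some non-binding probe $(i,x)$ concerns an agent who has type $0$ and is not verified. If $x$ were served, Lemma~\ref{lem:promise} would make this probe binding. So $x$ is not served, and $H_{w^*}\le\Miss$. Allowing for collisions, $E[H_{w^*}]\le E[\Miss]+1=O(k^{0.7})$. Dividing by $q$ proves the lemma.
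\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $Z$ be the number of binding probes made at sites that were fresh just before the probe. Let $K$ be the number of late sites with $N_x<w^*$. Each of these contributes at least $(J-w^*)^+$ to $Z$, so
\[
Z\ge K(J-w^*)^+\ge\frac k2\,(J-w^*)-n\left(\frac k2-K\right)^+ .
\]
An empty site ends up either fresh or late. Hence $K$ is at least the number of empty sites minus $\Phi+L_{w^*}$. The number of empty sites has mean at least $2k/3$ and variance at most $k$. Lemmas~\ref{lem:fresh} and~\ref{lem:late} then give $E[(k/2-K)^+]=O(k^{0.8})$. Moreover,
\[
E[J-w^*]\ge\left(1-\frac u2\right)n-1-\left((1-u)n+nk^{-7}+mh+\frac{un}8\right)\ge\frac{un}3 .
\]
Since $u\ge1/\ln k$ and $k$ is large, it follows that $E[Z]\ge ukn/7$.

By \eqref{eq:post}, each probe $(i,x)$ counted by $Z$ has $T_x=\{i\}$ with conditional probability at least $\lambda/n$. This happens at most once for each site. When it does, $x$ is light. Unless there is a collision, $x$ is also served, because the probe is binding. Therefore
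\[
E[\Waste]\ge\frac\lambda nE[Z]-1\ge\frac{u\lambda k}7-1 .
\]
Comparing with Lemma~\ref{lem:count} gives $18\rho/h\ge u/7-O(k^{-0.1})\ge u/8$. Hence $\rho\ge uh/144$.
\end{proof}

\paragraph{A matching mechanism.}
Proposition~\ref{prop:few} matches the lower bound when $u$ is bounded away from zero. The next result covers small $u$.

\begin{proposition}\label{prop:many}
Let $0<\eta\le2^{-16}$ with $\eta n$ an integer. In every finite metric space there is an OSP mechanism with ratio $O(\Psi(\eta))$ that never verifies more than $(1-\eta)n+k$ agents.
\end{proposition}

The mechanism draws a uniformly random set of $\eta n$ \emph{hidden} agents and polls all the others. It then treats a hidden agent as if she stood for a group of
\[
h=\left\lceil\frac{8\ln k}{\ln(1/\eta)}\right\rceil
\]
agents. Larger groups are unlikely to be mostly hidden, and the exaggeration raises the expected weight of an agent only to at most $1+h\eta$.

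Scale the metric so that all nonzero distances are at least $512$, and let $r_{\max}\ge\max\{\Delta,1\}$ be a power of two. A \emph{ball} is a pair $(x,r)$, where $x\in X$ and $r$ is an integer power of two. Let $a(x,r)$ be the number of polled agents whose declared location is within distance $r$ of $x$. The \emph{value} of the ball is
\[
\val(x,r)=r\cdot\max\big\{a(x,r),\ h\cdot\mathbf 1[\text{some hidden agent is at }x]\big\}.
\]
It is nondecreasing in $r$. The mechanism does not know the values, but it can find a ball of high value with the following procedure.

\begin{description}
\item[\normalfont\textsc{Select}$(\F)$.] Given a finite nonempty family $\F$ of balls, let $\F^+$ consist of all $(y,r)$ such that $d(y,x)\le4r$ for some $(x,r)\in\F$. Let $v^*$ be the maximum of $r\cdot a(y,r)$ over $\F^+$. Go through the balls $(x,r)\in\F$ with $hr>v^*$, in order of decreasing radius, and offer $x$ to each hidden agent who has never claimed. At the first claim, return that ball and call it \emph{claimed}. If nobody claims, return a ball of $\F^+$ that attains $v^*$.
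\end{description}

The mechanism starts with $C=\emptyset$ and has $k$ rounds. A ball $(x,r)$ is \emph{available} if $1\le r\le r_{\max}$ and $d(x,C)>128r$, where $d(x,\emptyset)=\infty$. If no ball is available, the mechanism stops. Otherwise the round proceeds as follows.
\begin{enumerate}[nosep]
\item Let $(x_0,r_0)$ be the result of \textsc{Select} on the available balls.
\item While the current ball $(x_j,r_j)$ is not claimed and $r_j>1$, let $(x_{j+1},r_{j+1})$ be the result of \textsc{Select} on $\{(y,r_j/2):d(y,x_j)\le4r_j\}$.
\item Add the center $c$ of the last ball to $C$.
\end{enumerate}
A round contains at most one claim, and honors it. So the mechanism is OSP by Lemma~\ref{lem:offers}, and it verifies at most $(1-\eta)n+k$ agents.

From now on assume truthful play. If the last ball of a round is $(c,r)$, append the balls $(c,r/2),(c,r/4),\dots$ and call the resulting infinite sequence the \emph{chain} of the round.

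\begin{lemma}\label{lem:chain}
Let $(x_j,r_j)_{j\ge0}$ be the chain of a round that starts from $C$ and opens $c$.
\begin{enumerate}[label=(\roman*),nosep]
\item All later centers of the chain, including $c$, are within $12r_j$ of $x_j$. Moreover, $d(x_j,C)>112r_j$.
\item $\val(x_0,r_0)$ is at least the value of every available ball.
\item If $d(y,x_j)\le4r_j$, then $\val(x_{j+1},r_{j+1})\ge\val(y,r_{j+1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $r_{j+1}=r_j/2$ and $d(x_j,x_{j+1})\le4r_j+4r_{j+1}=6r_j$, while $d(x_0,C)>124r_0$. This gives (i).

In particular, no family passed to \textsc{Select} has a ball centered in $C$, where all earlier claimants are located. Leaving these agents out therefore changes nothing. It follows that the value of the returned ball is at least $v^*$, and at least $hr$ for every $(x,r)\in\F$ with a hidden agent at $x$. So it is at least the value of every ball in $\F$. This gives (ii), and also (iii) whenever $(x_{j+1},r_{j+1})$ was returned by \textsc{Select}.

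It remains to prove (iii) for the appended balls. Here $x_j=x_{j+1}=c$ and $r_j\le r$, where $(c,r)$ is the last ball returned. If $r=1$, then $y=c$ by our scaling. Otherwise $(c,r)$ was claimed, and $(y,r)$ belonged to $\F^+$ in that call. Thus $r\cdot a(y,r)\le v^*<hr$, and $\val(y,r_{j+1})\le hr_{j+1}\le\val(c,r_{j+1})$.
\end{proof}

Now let $C$ be the final outcome. Fix an optimal outcome $\Gamma$, independently of the hidden set, and put $o_i=d(t_i,\Gamma)$. For $\gamma\in\Gamma\setminus C$, let $r_\gamma$ be the power of two with $129r_\gamma<d(\gamma,C)\le258r_\gamma$, and let
\[
w_\gamma=\max\{\val(y,r_\gamma):d(y,\gamma)\le r_\gamma\}.
\]
Since $1\le r_\gamma\le r_{\max}$, all balls in this maximum are available throughout the run. For $\gamma\in\Gamma\cap C$, let $w_\gamma=0$. Finally, let $\nu_i=h$ if $i$ is hidden, and $\nu_i=1$ otherwise. The next proof follows the charging argument of \citep{MP}.

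\begin{lemma}\label{lem:charge}
$\sum_{\gamma\in\Gamma}w_\gamma\le\sum_i\nu_io_i$.
\end{lemma}
\begin{proof}
Let $\tau=\max_\gamma w_\gamma$, and assume $\tau>0$. Then all $k$ rounds take place, and each chain starts with value at least $\tau$ by Lemma~\ref{lem:chain}(ii). Values tend to zero along a chain. Call its last ball of value at least $\tau$ the \emph{head}. The \emph{tail} consists of the head and all balls after it.

We first show that if $(x,r)$ is in the tail of one round and $(x',r')$ is in the tail of a later round, then
\begin{equation}\label{eq:apart}
d(x,x')>2r+2r' .
\end{equation}
Suppose not. Let $c$ be the facility of the earlier round, and let $(z,s)$ be the head of the later one, so that $r'\le s$. Lemma~\ref{lem:chain}(i) gives $d(z,x)\le14s+2r$ and
\[
112s<d(z,c)\le14s+14r .
\]
Hence $s<r/7$ and $d(z,x)<4r$. By Lemma~\ref{lem:chain}(iii), the successor of $(x,r)$ has value at least $\val(z,r/2)\ge\val(z,s)\ge\tau$. This is impossible, since that successor comes after the head of its chain.

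Say that $\gamma\in\Gamma$ \emph{covers} $(x,r)$ if $d(\gamma,x)\le2r$. By \eqref{eq:apart}, no center covers tail balls of two different rounds. Each round falls into one of three cases.
\begin{enumerate}
\item \emph{The head is uncovered.} Keep the head. Its value is at least $\tau$.
\item \emph{The head is covered, but some tail ball is not.} Keep the first uncovered tail ball. Let $(x,r)$ be its predecessor, and assign to the round a center $\gamma$ that covers $(x,r)$. The kept ball has value at least $w_\gamma$. To see this, let $\gamma\notin C$. Then $129r_\gamma<d(\gamma,C)\le14r$, so $r_\gamma\le r/2$. Every $y$ within $r_\gamma$ of $\gamma$ is thus within $4r$ of $x$. By Lemma~\ref{lem:chain}(iii), the kept ball has value at least $\val(y,r/2)\ge\val(y,r_\gamma)$.
\item \emph{All tail balls are covered.} The radii tend to zero, so the facility $c$ of the round belongs to $\Gamma$. Assign $c$ to the round. It covers a tail ball, and $w_c=0$.
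\end{enumerate}
The assigned centers are distinct. Since $|\Gamma|\le k$, there are at least as many rounds in the first case as unassigned centers, each of which has $w_\gamma\le\tau$. So $\sum_\gamma w_\gamma$ is at most the total value of the kept balls.

The value of a kept ball $(x,r)$ is at most $r\sum\nu_i$, summed over the agents within distance $r$ of $x$. These agents have $o_i>r$, because the ball is uncovered. By \eqref{eq:apart}, no agent is counted for two kept balls.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
For $\gamma\in\Gamma\setminus C$, let $n_\gamma$ be the number of agents within $r_\gamma$ of $\gamma$. Consider an agent $i$ and her nearest center $\gamma\in\Gamma$. If $\gamma\in C$, her cost is at most $o_i$. Otherwise it is at most $o_i+258r_\gamma$, which is at most $259o_i$ unless she is counted in $n_\gamma$. Thus
\begin{equation}\label{eq:cost}
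\sum_i d(t_i,C)\le259\,\OPT+258\sum_{\gamma\in\Gamma\setminus C}r_\gamma n_\gamma .
\end{equation}
Breaking ties in distance by index, define
\[
\kappa=2+\sum_{\gamma\in\Gamma}\ \sum_{h<s\le n}s\cdot\mathbf 1[\text{more than half of the $s$ agents nearest to $\gamma$ are hidden}].
\]
We claim that $r_\gamma n_\gamma\le\kappa w_\gamma$. If at most half of the $n_\gamma$ agents are hidden, then $w_\gamma\ge r_\gamma n_\gamma/2$. Otherwise $w_\gamma\ge hr_\gamma$, and either $n_\gamma\le h$ or $\kappa\ge n_\gamma$. This proves the claim. By \eqref{eq:cost} and Lemma~\ref{lem:charge}, the social cost is at most $259\,\OPT+258\sum_i\kappa\nu_io_i$.

Fix $i$. Any $j$ given agents other than $i$ are all hidden with probability at most $\eta^j$, both unconditionally and given that $i$ is hidden. If more than half of $s\ge2$ agents are hidden, then at least $(s-1)/2\ge s/4$ of them are hidden and differ from $i$. Since $\eta^{1/8}\le1/4$, both $E[\kappa]$ and $E[\kappa\mid i\text{ is hidden}]$ are at most
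\[
2+k\sum_{s>h}s\,2^s\eta^{s/4}\le2+k\sum_{s>h}\eta^{s/8}\le2+k\eta^{h/8}\le3 .
\]
Hence $E[\kappa\nu_i]\le3(1+h\eta)$. The ratio is at most $259+774(1+h\eta)=O(\Psi(\eta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $u\ge2^{-17}$, then $\Psi(u)=\Theta(\log k)$, and we use Proposition~\ref{prop:few}. Otherwise use Proposition~\ref{prop:many} with $\eta=u+k/n\le2^{-16}$. At most $(1-\eta)n+k=V$ agents are verified. The function $\Psi$ is increasing, satisfies $\Psi(2z)\le4\Psi(z)$ for $z\le1/2$, and has $\Psi(k/n)\le2$. Since $\eta\le2\max\{u,k/n\}$, we get $\Psi(\eta)\le8\Psi(u)$.
\end{proof}

\section{Full probabilistic verification}\label{sec:full}
In the full model of \citep{FV18}, each agent is checked with some probability and evaluates her fine in expectation. If the choice of whom to check is regarded as a last chance move, such a mechanism is OSP in expectation. Fines must now be limited. Indeed, checking everyone with probability $\Delta/F$ and imposing a fine $F\ge\Delta$ implements the optimum with $V=n\Delta/F$ expected checks \citep{FV18}. We show that a much smaller product $FV$ brings back the logarithmic loss, even if the mechanism hides its chance moves and the agents average over all of them.

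\begin{theorem}\label{thm:exp}
Let $k\ge2$ and $n\ge(4k)^{10}$, and let $X=\{0,1,\dots,2k\}$ with all nonzero distances equal to $1$. Suppose that a mechanism is OSP in expectation, has fines at most $F$, and verifies at most $V$ agents in expectation. Then its ratio is
\[
\Omega\left(\min\left\{\ln k,\ \ln\frac n{FV}\right\}\right),
\]
where the second term is infinite if $FV=0$.
\end{theorem}
\begin{proof}
Let $h=\lfloor\log_3\min\{k^{0.1},\,n/(16FV)\}\rfloor$. We may assume that $k$ is large, that $h\ge2$, and that the ratio satisfies $\rho\le h$. Use the random instance of Section~\ref{sec:partial} with this $h$, and put
\[
\mu_x=\Pr(x\text{ is not served}\mid x\text{ is heavy}),\qquad
\sigma_x=\Pr(x\text{ is served}\mid x\text{ is empty}).
\]
By Lemma~\ref{lem:count}, both $\sum_x\mu_x$ and $\sum_x\sigma_x$ are $O(k^{0.7})$.

Fix a site $x$, and let $I$ be an information set at which $0$ and $x$ part for an agent $i$. Call $I$ \emph{binding} if $\Pr_\omega(x\text{ is served}\mid I)\ge1/2$ on every profile with $t_i=x$ that reaches $I$ with positive probability. If $I$ is not binding, the largest truthful expected loss of type $x$ at $I$ exceeds $1/2$. Compare this with the deviation $S_i(0)$. On every profile with $t_i=0$ that reaches $I$ with positive probability, we obtain
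\[
\Pr\nolimits_\omega(x\text{ is not served}\mid I)+F\Pr\nolimits_\omega(i\text{ is verified}\mid I)\ge1/2 .
\]
Each agent meets at most one set where $0$ and $x$ part in any run. Multiplying by the probability of $I$ and summing, we find that on every profile
\begin{equation}\label{eq:soft}
E_\omega\big[\text{number of type-$0$ agents who meet a non-binding set}\big]\le2n\Pr\nolimits_\omega(x\text{ is not served})+2FV .
\end{equation}

Let $\tp^0$ be the profile obtained from the random instance by replacing $T_x$ with $\emptyset$, and let $Q$ be its set of type-$0$ agents. In the run on $\tp^0$, list the agents of $Q$ for whom $0$ and $x$ part, in the order in which this happens. Let $\Lambda$ consist of the first $J=\lfloor n/2\rfloor$ of them, or of all of them if there are fewer. Let $b_x$ and $b'_x$ count the agents of $\Lambda$ for whom the types part at binding and at non-binding sets, respectively.

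Given $\omega$, the other sites, and the event that $x$ is heavy, we have $T_x\subseteq Q\setminus\Lambda$ with probability at least $((n-mh-J-h)/n)^h\ge3^{-h}$. In that event the agents of $\Lambda$ still have type $0$, and the true run agrees with the run on $\tp^0$ through all of their partings. If $|\Lambda|<J$, the two runs agree entirely. Using \eqref{eq:soft} for the first inequality, we get
\[
E[b'_x]\le2\cdot3^h(n\mu_x+FV),\qquad \Pr(|\Lambda|<J)\le\sigma_x+3^h\mu_x .
\]
Since $b_x+b'_x=|\Lambda|$, our choice of $h$ gives
\[
\sum_xE[b_x]\ge mJ-O(nk^{0.8})-\frac{mn}8\ge\frac{mn}4 .
\]

Now fix the other sites, and suppose that $T_x=\{i\}$ with $i\in Q$. The true run agrees with the run on $\tp^0$ until $0$ and $x$ part for $i$. So $i$ meets each binding set with the same probability as on $\tp^0$. Given that she does, $x$ is served with probability at least $1/2$. Summing over $i$ and averaging over the other sites, we see that $x$ is light and served with probability at least $\frac\lambda{2n}E[b_x]$. Hence $E[\Waste]\ge\lambda m/8=\lambda k/4$, and Lemma~\ref{lem:count} gives $\rho\ge h/100$.
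\end{proof}

In this metric, consider the rule that opens the $k$ most reported points, with ties broken in a fixed order. It is optimal. It is also strategyproof without verification, since a lie cannot raise the rank of one's own location. Theorem~\ref{thm:exp} thus separates strategyproofness from OSP in expectation by a factor $\Omega(\log k)$, however large the population.

\section{Conclusions}
For OSP facility location in a large population, verification helps at two points. About $k$ checks remove the dependence of the ratio on $n$. After that, the order of the ratio does not change until the verified fraction approaches one. The reason is that a mechanism which trusts an agent's ``no'' must be ready to honor her ``yes'', before it knows whether she speaks for a group.

Some gaps remain. Theorem~\ref{thm:threshold} and Proposition~\ref{prop:few} leave open the expected budgets $V$ with $k-2\le V<k-1$. We have not optimized the condition $n\ge(4k)^{10}$, and we do not determine the trade-off when $n$ is close to $k$. For OSP in expectation, Theorem~\ref{thm:exp} gives $\Omega(\log k)$ only when $FV\le n/k^{\Omega(1)}$. It would be interesting to know whether averaging over chance moves allows a constant ratio with fine $\Delta$ and, say, half of the agents verified.

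\end{document}
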